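\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\G}{\mathcal G}
\newcommand{\fin}{\hfill$\diamond$}

\title[Decentralized Observability with Scalar Messages]{Decentralized Observability with Scalar Messages:\\ Exact Conditions and the Complexity of Adding Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the scheme of Alexandru, Pequito, Jadbabaie and Pappas, in which each sensor of a linear plant exchanges one scalar state with its neighbors and must recover the states of the plant and of all sensors. The conditions known for this scheme depend only on sparsity patterns, and they can give the wrong answer when the plant has repeated eigenvalues.

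For every real plant and every communication graph, we determine the modes, with multiplicities, that a sensor fails to observe under generic weights. For observable plants, and sensors that retain their own state and read each in-neighbor, this yields an exact cut criterion.

In the latter setting we also study how far a graph is from meeting the criterion. If at most one eigenvalue has geometric multiplicity above one, as is the case for almost every realization of any pattern, then the least number of links to add obeys a min--max formula, and an optimal set can be found in polynomial time. With two such eigenvalues the problem is NP-hard. With link costs, a strongly connected initial graph and at most $k$ such eigenvalues, we obtain the approximation ratio $k$, which is optimal for each fixed $k\ge1$ unless $\mathrm P=\mathrm{NP}$.
\end{abstract}

\maketitle

\section{INTRODUCTION}

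A large plant is usually observable from all of its sensors together, but from none of them alone. If every sensor is to know the state, the sensors must communicate, and it is desirable that both the messages and the set of links be small.

Alexandru, Pequito, Jadbabaie and Pappas~\cite{APJP16} proposed a scheme with scalar messages. Each sensor stores one number, updates it linearly from its measurement and from the numbers it receives, and transmits it. The plant and the sensors then form an augmented linear system, which should be observable from each sensor. The main result of~\cite{APJP16} has two parts. Theorem~2 there characterizes generic observability by reachability and matching conditions. Theorem~3 there asserts that structural observability suffices for any fixed observable plant, when only the communication weights are chosen.

The second assertion fails for some plants with repeated eigenvalues; Section~\ref{example} gives an example with three states. Moreover, when the conditions are violated, they do not say which modes are lost or how many links are missing. This paper replaces them by conditions that are exact for every plant, and makes them quantitative in both respects.

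\subsection*{Related Work}

The closest later work is~\cite{APJP17}, which allows memoryless sensors and sensors that read only their own state. Its criterion is again structural, and the example just mentioned also contradicts \cite[Theorem~4]{APJP17} as stated. For the design of the graph, \cite{APJP16} gives a heuristic without an approximation guarantee and \cite{APJP17} gives an integer program. Both papers state that the design problem is NP-hard.

When all nonzero entries of a system are free, the generic dimension of its observable part is given by Hosoe's theorem~\cite{Hosoe}. Systems with both fixed and free entries are the subject of Murota's theory of mixed matrices~\cite{Murota}, from which we take the idea of expanding a determinant so that its terms cannot cancel. Park and Sahai~\cite{PS} characterized stabilizability over a network by comparing minimum cuts with geometric multiplicities. Their relays are arbitrary linear time-invariant systems, whereas here each relay has a single state, which must itself be recovered.

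Eswaran and Tarjan~\cite{ET} determined how many arcs are needed to make a digraph strongly connected. Frank and Jord\'an~\cite{FJ} proved a general arc-covering theorem and used it to solve directed vertex-connectivity augmentation, and B\'erczi and Frank~\cite{BF} applied it to matchings with matroid constraints. Our min--max formula is a further application. The point is that the two requirements of the scheme, which~\cite{APJP16} treats separately, combine into one supermodular function. For costs we use a theorem of Frank~\cite{Frank}, which builds on~\cite{FT}, and a hardness theorem of Khodaverdian, Weitz, Wu and Yosef~\cite{KWWY}.

Our contributions are as follows. First, for arbitrary plants and graphs, including the variants of~\cite{APJP17}, we compute the characteristic polynomial of the unobservable part under generic weights (Theorem~\ref{poly}). In the setting of~\cite{APJP16}, to which the remaining results refer, this gives a cut criterion (Theorem~\ref{cut}). Second, we introduce a parameter $q$ of the plant, which equals one for generic plants of any pattern. For $q=1$ we prove a min--max formula for the number of missing links and give a polynomial algorithm (Theorem~\ref{minmax}). For $q=2$ the problem is NP-hard (Theorem~\ref{hard}). Third, with link costs and a strongly connected initial graph, we show that $q$ is the best polynomial-time approximation ratio for fixed $q$, unless $\mathrm P=\mathrm{NP}$ (Theorems~\ref{cost} and~\ref{costhard}).

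Section~\ref{problem} states the problems and Section~\ref{prelim} collects the tools. The results are proved in Section~\ref{main} and illustrated in Section~\ref{example}. Section~\ref{concl} lists open questions.

\section{PROBLEM STATEMENT}\label{problem}

The plant is $x[k+1]=Ax[k]$ with $A\in\mathbb R^{n\times n}$. Sensor $i\in V=\{1,\dots,m\}$ measures $c_ix[k]$, where $c_i$ is the $i$th row of $C\in\mathbb R^{m\times n}$. The \emph{communication graph} $\G$ is a digraph on $V$, possibly with loops, in which an arc (or link) $j\to i$ means that $i$ receives from $j$. The sensor states evolve by $z[k+1]=Cx[k]+Wz[k]$, where $w_{ij}$ is a free real weight if $j\to i$ is an arc and is zero otherwise. Sensor $i$ reads its own measurement and the states $z_j$ for $j$ in a nonempty set $J_i\subseteq V$. The augmented system seen by sensor $i$ is therefore
\[
\tilde A=\begin{bmatrix}A&0\\ C&W\end{bmatrix},\qquad
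\tilde C_i=\begin{bmatrix}c_i&0\\ 0&I_{J_i}\end{bmatrix}.
\]
A set used as a subscript selects rows, and a second subscript selects columns. ``Almost all $W$'' refers to Lebesgue measure on the free weights. We call $\G$ \emph{feasible} if some $W$ makes $(\tilde A,\tilde C_i)$ observable for every $i$.

The \emph{standard setting} is that of~\cite{APJP16}: the pair $(A,C)$ is observable, every vertex has a loop, and $J_i=\{j:j\to i\}$. In this setting a new link into $i$ also enlarges $J_i$. We consider the three problems of~\cite{APJP16}, the first in a stronger form.

\emph{Problem~1} Find the unobservable modes of $(\tilde A,\tilde C_i)$ for almost all $W$, and characterize the feasible graphs. \hfill$\circ$

\emph{Problem~2} In the standard setting, find a smallest set $F$ of links for which $\G+F$ is feasible. Its size is denoted by $\tau(\G)$. \hfill$\circ$

\emph{Problem~3} In the standard setting, given nonnegative costs on the missing links, find a cheapest set $F$ for which $\G+F$ is feasible. \hfill$\circ$

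In statements about algorithms, all numerical data are rational.

\section{PRELIMINARIES AND TERMINOLOGY}\label{prelim}

Let $\chi(A,C)$ be the characteristic polynomial of the restriction of $A$ to the unobservable subspace of $(A,C)$. By the Kalman decomposition and the Popov--Belevitch--Hautus test, it is the monic greatest common divisor of the maximal minors of $\left[\begin{smallmatrix}sI-A\\ C\end{smallmatrix}\right]$. For $\lambda\in\mathbb C$ and $H\subseteq V$, put
\[
d_\lambda(H)=\dim_{\mathbb C}\big(\ker(A-\lambda I)\cap\ker C_H\big),\qquad
d(H)=\max\Big\{1,\ \max_{\lambda\in\spec A}d_\lambda(H)\Big\}.
\]

Let $\lambda$ be an eigenvalue, of geometric multiplicity $g_\lambda=d_\lambda(\emptyset)$. The restrictions of $c_1,\dots,c_m$ to its eigenspace define a matroid $M_\lambda$ on $V$ with rank function $r_\lambda=g_\lambda-d_\lambda$. Hence $d_\lambda$ is supermodular. So is
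\begin{equation}\label{trunc}
\max\{1,d_\lambda\}=g_\lambda-\min\{r_\lambda,\ g_\lambda-1\},
\end{equation}
because a truncation of a matroid is a matroid. If $(A,C)$ is observable, then $d_\lambda(V)=0$, and the rank function of the dual matroid $M_\lambda^*$ satisfies
\begin{equation}\label{dual}
r^*_\lambda(V\setminus H)=m-|H|-d_\lambda(H)\ \ge\ 0 .
\end{equation}

Let $q=q(A,C)$ be the number of distinct functions $d_\lambda$ among the eigenvalues with $g_\lambda\ge2$, and let $\Lambda$ contain one eigenvalue for each such function. If there is no such eigenvalue, let $q=1$ and let $\Lambda$ consist of any one eigenvalue. In both cases $d=\max_{\lambda\in\Lambda}\max\{1,d_\lambda\}$.

The functions $d_\lambda$ can be evaluated in polynomial time. Factor the characteristic polynomial over $\mathbb Q$~\cite{LLL}. If $\lambda$ is a root of an irreducible factor $\varphi$ of degree $e$, then $e\,d_\lambda(H)$ is the dimension of the common kernel of $\varphi(A),C_H,C_HA,\dots,C_HA^{e-1}$. Our algorithms are given the set $\Lambda$. If it is not known, they may use one root of each irreducible factor with $g_\lambda\ge2$. Their guarantees then hold with $q$ replaced by the number of these factors, or by one if there are none.

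We use Rado's theorem~\cite{Rado}: in a bipartite graph with a matroid of rank function $r$ on the right side, a set $K$ of left vertices can be matched onto an independent set if and only if $r(N(T))\ge|T|$ for all $T\subseteq K$. Here $N(T)$ is the set of neighbors of $T$.

A \emph{pair} $(T,H)$ consists of disjoint nonempty subsets of $V$. Its \emph{width} is $\sigma(T,H)=m-|T|-|H|$. It is a \emph{separation} of $\G$ if no arc of $\G$ goes from $T$ to $H$. A family of pairs is \emph{independent} if any two members $(T,H)$, $(T',H')$ have $T\cap T'=\emptyset$ or $H\cap H'=\emptyset$.

Let $p$ be a nonnegative integer function on pairs, taken to be zero when $T$ or $H$ is empty. A vector $x\ge0$ indexed by arcs \emph{covers} $p$ if its sum $x(T,H)$ over the arcs from $T$ to $H$ is at least $p(T,H)$ for every pair. Multisets of arcs are identified with integer vectors. Consider the inequality
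\begin{equation}\label{super}
p(T,H)+p(T',H')\le p(T\cap T',H\cup H')+p(T\cup T',H\cap H')
\end{equation}
for two pairs on which $p$ is positive. We call $p$ \emph{crossing supermodular} if \eqref{super} holds whenever both $T\cap T'$ and $H\cap H'$ are nonempty. We call it \emph{head-supermodular} if \eqref{super} holds whenever $H\cap H'\neq\emptyset$, and \emph{tail-supermodular} if it holds whenever $T\cap T'\ne\emptyset$.

\begin{theorem}[Frank and Jord\'an~\cite{FJ}]\label{FJ}
If $p$ is crossing supermodular, the least size of a multiset of arcs on $V$ that covers $p$ equals the largest sum of $p$ over an independent family. \fin
\end{theorem}

\begin{theorem}[Frank~\cite{Frank}]\label{Frank}
If $p$ is head-supermodular and $D$ is a set of arcs on $V$, then the polytope $\{x\in[0,1]^D: x\text{ covers }p\}$ has integer vertices. \fin
\end{theorem}

In~\cite{Frank}, such a $p$ is called a positively intersecting supermodular function of the bi-set $(V\setminus T,H)$. Reversing all arcs gives the same conclusion for tail-supermodular functions.

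The next facts are classical in structural systems theory; see~\cite{SP,Hosoe}. We include a proof.

\begin{lemma}\label{generic}
For any digraph and almost all $W$ with its pattern, the following hold.
\begin{enumerate}
\item[(i)] Every nonzero eigenvalue of $W$ is simple.
\item[(ii)] If every vertex has a path to $J$, then no eigenvector of $W$ with a nonzero eigenvalue vanishes on $J$. \fin
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $k$ be the largest number of vertices covered by disjoint cycles. Then $\det(sI-W)=s^{m-k}\psi(s)$ with $\psi$ monic of degree $k$, and we may assume $k\ge1$. Support $W$ on such a family of cycles, with weights for which the eigenvalues of different cycles have different nonzero moduli. Then $\psi$ has distinct roots. Its discriminant is therefore a nonzero polynomial in the weights.

(ii) Suppose that $Wv=\mu v$ with $\mu\ne0$, and that the support $Z$ of $v$ is nonempty and misses $J$. Some arc goes from $Z$ to a vertex $t\notin Z$, and
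\[
W_{ZZ}v_Z=\mu v_Z,\qquad W_{tZ}v_Z=0 .
\]
Fix $Z$ and $t$. By (i), for almost all $W_{ZZ}$ the first equation leaves finitely many choices of $v_Z$ up to scaling. Since $v_Z$ has no zero entry, the second equation is, for each choice, a nontrivial linear condition on the free entries of $W_{tZ}$. Fubini's theorem completes the proof.
\end{proof}

\section{MAIN RESULTS}\label{main}

We first compute the unobservable modes and deduce the cut criterion. We then show that the amount by which a cut violates the criterion is supermodular, one eigenvalue at a time. This gives the algorithms for Problems~2 and~3. Both hardness results rest on an encoding of matroid-constrained matchings by diagonal plants.

\subsection{Solution to Problem~1}

Fix a sensor $i$, and let $U$ be the set of sensors with no path to $J_i$. A \emph{routing} $\rho$ is a family of vertex-disjoint directed paths and cycles in $\G-U$ such that the set of last vertices of the paths is exactly $J_i$. A single vertex counts as a path, and a loop counts as a cycle. Let $S(\rho)$ be the set of first vertices of the paths, and let $\ell(\rho)$ be the number of vertices of $V\setminus U$ that $\rho$ does not cover.

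\begin{theorem}\label{poly}
Let $A$, $C$, $\G$ and $J_i$ be arbitrary, and put
\[
\Delta_i(s)=\gcd_{\rho}\ s^{\ell(\rho)}\,\chi\big(A,C_{S(\rho)\cup\{i\}}\big)(s),
\]
where $\rho$ ranges over all routings. Then, for almost all $W$,
\[
\chi(\tilde A,\tilde C_i)(s)=\det(sI-W_{UU})\,\Delta_i(s).
\]
For every $W$, the right side divides the left side. \fin
\end{theorem}

\begin{proof}
No arc leaves $U$, and $U\cap J_i=\emptyset$. Thus the coordinates $z_U$ span an $\tilde A$-invariant subspace of $\ker\tilde C_i$, which contributes the factor $\det(sI-W_{UU})$. The quotient system has sensor states indexed by $V'=V\setminus U$ and the same outputs. Let $\chi'$ be its unobservable polynomial and put $K=V'\setminus J_i$. After the unit output rows are used to eliminate the columns $J_i$, we see that $\chi'$ is the gcd of the maximal minors of
\[
\begin{bmatrix}P_0(s)&0\\ -C_{V'}&(sI-W)_{V'K}\end{bmatrix},
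\qquad\text{where } P_0(s)=\begin{bmatrix}sI-A\\ c_i\end{bmatrix}.
\]

Take the minor formed by a set $R_0$ of rows of $P_0$ and a set $R_1\subseteq V'$ of lower rows, and expand it along the columns $K$. A term is specified by an injection $\pi:K\to R_1$ and by the set $K_0$ of fixed points of $\pi$ at which the summand $s$ is chosen. For $j\in K\setminus K_0$ the factor is $-w_{\pi(j)j}$, so $j\to\pi(j)$ must be an arc.

These arcs avoid $K_0$. One of them leaves each vertex of $K\setminus K_0$, none leaves $J_i$, and at most one enters any vertex. They therefore form a routing $\rho$ with uncovered set $K_0$ and with $S(\rho)=V'\setminus\pi(K)$. Conversely, each routing with $V'\setminus S(\rho)\subseteq R_1$ arises exactly once. The minor thus equals
\begin{equation}\label{expand}
\sum_{\rho:\ V'\setminus S(\rho)\subseteq R_1}\pm\, w^\rho\, s^{\ell(\rho)}
\det\begin{bmatrix}P_0(s)_{R_0}\\ C_{R_1\cap S(\rho)}\end{bmatrix},
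\end{equation}
where $w^\rho$ is the product of the weights on the arcs of $\rho$. Different routings have different monomials $w^\rho$.

For fixed $\rho$, as $R_0$ and $R_1$ vary, the determinant in \eqref{expand} runs through all maximal minors of $\left[\begin{smallmatrix}P_0\\ C_{S(\rho)}\end{smallmatrix}\right]$. Their gcd is $\chi(A,C_{S(\rho)\cup\{i\}})$. Hence $\Delta_i$ is the gcd of the coefficients of all the monomials $w^\rho$ in all the minors. In particular, $\Delta_i$ divides $\chi'$ for every $W$.

Let $\lambda\in\spec A\cup\{0\}$, and let $k\ge0$ be its multiplicity as a root of $\Delta_i$. In some minor, the coefficient of some $w^\rho$ vanishes at $\lambda$ to order exactly $k$. The $k$th Taylor coefficient of this minor at $\lambda$ is then a nonzero polynomial in the weights. So, for almost all real $W$, the multiplicity of $\lambda$ in $\chi'$ is exactly $k$.

Finally, let $(x,v)$ be an unobservable eigenvector of the quotient system with eigenvalue $\mu\notin\spec A\cup\{0\}$. Then $x=0$, $W_{V'V'}v=\mu v$ and $v_{J_i}=0$. Lemma~\ref{generic}(ii) excludes this for almost all $W$. Therefore $\chi'=\Delta_i$ for almost all $W$.
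\end{proof}

Asking that both factors in Theorem~\ref{poly} equal one gives a criterion that covers the sensor models of~\cite{APJP17}.

\begin{corollary}\label{general}
The pair $(\tilde A,\tilde C_i)$ is observable for almost all $W$ if the following conditions hold, and for no $W$ otherwise:
\begin{enumerate}
\item[(i)] every sensor has a path to $J_i$;
\item[(ii)] for each $\lambda\in\spec A\cup\{0\}$ there is a routing $\rho$ with $d_\lambda(S(\rho)\cup\{i\})=0$, which in the case $\lambda=0$ also has $\ell(\rho)=0$. \fin
\end{enumerate}
\end{corollary}

In the standard setting the two conditions merge into one.

\begin{theorem}\label{cut}
In the standard setting, $\G$ is feasible if and only if
\begin{equation}\label{cutcond}
\sigma(T,H)\ge d(H)\quad\text{for every separation }(T,H)\text{ of }\G .
\end{equation}
In that case almost every $W$ gives observability from all sensors. If a separation $(T,H)$ violates \eqref{cutcond}, then $(\tilde A,\tilde C_i)$ is unobservable for all $i\in H$ and all $W$. \fin
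\end{theorem}

\begin{proof}
Fix $i$. We show that the conditions of Corollary~\ref{general} hold if and only if $\sigma(T,H)\ge d(H)$ for all separations with $i\in H$. The theorem follows, since a finite union of null sets is null.

Condition (i) says that every vertex has a path to $i$. This holds exactly when no separation with $i\in H$ has width zero.

In condition (ii), any routing can be extended by loops to cover $V$, so it is enough to consider eigenvalues $\lambda$ and routings that cover $V$. All in-neighbors of $i$ lie in $J_i$, so the path that ends at $i$ is trivial and $i\in S(\rho)$. The routings that cover $V$ are the injections $\pi$ from $K=V\setminus J_i$ to $V$ along arcs, with $S(\rho)=V\setminus\pi(K)$. By \eqref{dual}, we have $d_\lambda(S(\rho))=0$ exactly when $\pi(K)$ is independent in $M^*_\lambda$. By Rado's theorem, such a $\pi$ exists if and only if
\begin{equation}\label{rado}
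r_\lambda^*(N^+(T))\ge|T|\quad\text{for all nonempty }T\text{ with } i\notin N^+(T),
\end{equation}
where $N^+(T)\supseteq T$ is the set of heads of the arcs with tail in $T$.

A pair $(T,H)$ is a separation exactly when $N^+(T)\subseteq V\setminus H$. Since $r^*_\lambda$ is monotone, \eqref{rado} says that $r^*_\lambda(V\setminus H)\ge|T|$ for all separations with $i\in H$. By \eqref{dual}, this is the inequality $\sigma(T,H)\ge d_\lambda(H)$.
\end{proof}

\begin{remark}\label{structural}
Fix a structurally observable pattern for $(A,C)$. By Lemma~\ref{generic}(i), almost every realization has $q=1$ and $d=\max\{1,d_0\}$, and $n-d_0(H)$ is the size of a maximum matching in the pattern of $\left[\begin{smallmatrix}A\\ C_H\end{smallmatrix}\right]$. The matching condition of \cite[Theorem~2]{APJP16} is then the case $\lambda=0$ of Corollary~\ref{general}(ii).

Plants with many repeated eigenvalues can also have $q=1$. For instance, let $A=I\otimes A_0$ and $c_i=b_i\otimes c_0$, where $(A_0,c_0)$ is an observable single-output pair. Then $d_\lambda$ is the same for all eigenvalues. \fin
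\end{remark}

\subsection{Solution to Problem~2}

From now on we work in the standard setting. For $q=1$, the next theorem contains the criterion \eqref{cutcond} as the case $\tau(\G)=0$.

\begin{theorem}\label{minmax}
If $q=1$, then for every $\G$, strongly connected or not,
\begin{equation}\label{formula}
\tau(\G)=\max_{\mathcal I}\sum_{(T,H)\in\mathcal I}\big(d(H)-\sigma(T,H)\big),
\end{equation}
where $\mathcal I$ ranges over the independent families of separations of $\G$, including the empty family. An optimal set of links can then be found in polynomial time. For arbitrary $q$, a solution with at most $q\,\tau(\G)$ links can be found in polynomial time. \fin
\end{theorem}

For an eigenvalue $\lambda$, define
\[
f_\lambda(T,H)=\max\{1,d_\lambda(H)\}-\sigma(T,H),\qquad f^\circ_\lambda(T,H)=d_\lambda(H)-\sigma(T,H).
\]
Let $p_\lambda$ and $p^\circ_\lambda$ equal the positive parts of $f_\lambda$ and $f_\lambda^\circ$ on the separations of $\G$, and zero on all other pairs. Write $p_\lambda=p'_\lambda+p''_\lambda$, where $p'_\lambda$ is supported on the pairs with $1\notin H$ and $p''_\lambda$ on the pairs with $1\in H$. The functions $p^\circ_\lambda$, $p'_\lambda$ and $p''_\lambda$ are needed only for Problem~3.

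\begin{lemma}\label{cover}
For every eigenvalue $\lambda$ the following hold.
\begin{enumerate}
\item[(i)] A multiset $F$ of arcs covers $p_\lambda$ if and only if $f_\lambda\le0$ on all separations of $\G+F$.
\item[(ii)] The function $p_\lambda$ is crossing supermodular, $p^\circ_\lambda$ and $p'_\lambda$ are head-supermodular, and $p''_\lambda$ is tail-supermodular.
\item[(iii)] For each of these four functions $p$ and any rational $x\ge0$, one can in polynomial time find a pair with $x(T,H)<p(T,H)$ or conclude that $x$ covers $p$. \fin
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that $F$ covers $p_\lambda$. A separation $(T,H)$ of $\G+F$ is a separation of $\G$ with no arc of $F$ from $T$ to $H$. Hence $p_\lambda(T,H)=0$, and so $f_\lambda(T,H)\le0$.

Conversely, suppose that $f_\lambda\le 0$ on the separations of $\G+F$. Let $(T,H)$ be a separation of $\G$, and let $T_0$ be the set of tails of the arcs of $F$ from $T$ to $H$. Then
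\[
f_\lambda(T,H)-|T_0|=f_\lambda(T\setminus T_0,H).
\]
If $T_0\ne T$, the right side is nonpositive because $(T\setminus T_0,H)$ is a separation of $\G+F$. If $T_0=T$, it is nonpositive by \eqref{dual} and because $H\neq V$. So $F$ has at least $p_\lambda(T,H)$ arcs from $T$ to $H$.

(ii) The width satisfies \eqref{super} with equality. As $d_\lambda$ and the function \eqref{trunc} are supermodular, both $f^\circ_\lambda$ and $f_\lambda$ satisfy \eqref{super}, even when some of the sets are empty. If $(T,H)$ and $(T',H')$ are separations, then each of the two pairs on the right of \eqref{super} is a separation unless one of its sets is empty. On separations $p_\lambda\ge f_\lambda$, with equality wherever $p_\lambda>0$, and likewise for $p^\circ_\lambda$ and $f^\circ_\lambda$. Also, each of the properties $1\in H$ and $1\notin H$ is preserved by unions and intersections. Hence all four functions are crossing supermodular.

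Two pairs in the support of $p''_\lambda$ always have $1\in H\cap H'$, so $p''_\lambda$ is tail-supermodular. For $p^\circ_\lambda$ and $p'_\lambda$ it remains to treat the case $T\cap T'=\emptyset$ and $H\cap H'\neq\emptyset$. By \eqref{dual}, we always have $f^\circ_\lambda(\emptyset,H\cup H')\le0$, and we have $f_\lambda(\emptyset,H\cup H')\le0$ when $1\notin H\cup H'$. Replacing this term by zero therefore preserves \eqref{super}.

(iii) Encode $(T,H)$ by the subset $(V\setminus T)\sqcup H$ of two copies of $V$. Fix distinct $t,h\in V$. The separations with $t\in T$ and $h\in H$ are described by these two memberships and by the implications $v\in H\Rightarrow u\notin T$ for all arcs $u\to v$; the loops enforce disjointness. They form an explicitly given lattice of sets, also after imposing $1\in H$ or $1\notin H$.

In this encoding $x(T,H)$ is a directed cut function. Thus $x-f_\lambda$ and $x-f^\circ_\lambda$ are submodular, and they can be minimized over the lattice in polynomial time~\cite{GLS}. A violated pair exists exactly when the relevant minimum is negative for some $t$ and $h$.
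\end{proof}

\begin{proof}[Proof of Theorem~\ref{minmax}]
Let $\tau_\lambda(\G)$ be the least number of links whose addition makes $f_\lambda\le0$ on all separations. Repeating a link does not change the separations. So, by Lemma~\ref{cover}(i), $\tau_\lambda(\G)$ is the least size of a multiset that covers $p_\lambda$. By Lemma~\ref{cover}(ii) and Theorem~\ref{FJ}, it equals the largest sum of $p_\lambda$ over an independent family. If $\Lambda=\{\lambda\}$, then $\tau(\G)=\tau_\lambda(\G)$ by Theorem~\ref{cut}. This proves \eqref{formula}, since nonpositive terms can be dropped.

Consider the linear program that minimizes $\sum_e x_e$ over the real vectors $x\ge0$ that cover $p_\lambda$. Its value is at most $\tau_\lambda(\G)$. It is at least the sum of $p_\lambda$ over any independent family, because no arc serves two members of the family. Its value is therefore $\tau_\lambda(\G)$. By Lemma~\ref{cover}(iii), the ellipsoid method computes it in polynomial time~\cite{GLS}.

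If $\tau_\lambda(\G)>0$, then some missing link $e$ has $\tau_\lambda(\G+e)=\tau_\lambda(\G)-1$. We find one by trying all links, add it, and repeat. This produces a set $F_\lambda$ of $\tau_\lambda(\G)\le\tau(\G)$ links that covers $p_\lambda$. By Lemma~\ref{cover}(i) and Theorem~\ref{cut}, adding $\bigcup_{\lambda\in\Lambda}F_\lambda$ makes the graph feasible.
\end{proof}

\begin{remark}
By Remark~\ref{structural}, the structural version of Problem~2, which is the one addressed by \cite[Algorithm~1]{APJP16}, is solvable exactly in polynomial time: one evaluates $d$ by bipartite matching. The NP-hardness asserted in \cite[Theorem~4]{APJP16} thus cannot hold for that version unless $\mathrm P=\mathrm{NP}$. \fin
\end{remark}

For numerical plants the problem is indeed hard, as soon as $q=2$.

\begin{theorem}\label{hard}
Problem~2 is NP-hard, even if $\G$ is strongly connected and $A$ is diagonal with two distinct eigenvalues. \fin
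\end{theorem}

The proof uses the following encoding.

\begin{lemma}\label{encode}
Let $B$ be a bipartite graph with sides $L$ and $R$ and at least one edge. Let $\mathcal N_1,\dots,\mathcal N_k$ be matroids on $R$ represented over $\mathbb Q$. One can construct in polynomial time an instance of the standard setting in which $A$ is diagonal with $k$ distinct eigenvalues, $\G$ is strongly connected, and the missing links are the non-edges of $B$, directed from $L$ to $R$. For a set $F$ of such links, the following are equivalent:
\begin{enumerate}
\item[(a)] $\G+F$ is feasible;
\item[(b)] in $B+F$, for each $T\subseteq L$ with $N(T)\ne R$, the set $N(T)$ has rank at least $|T|$ in every $\mathcal N_j$;
\item[(c)] in $B+F$, for each $y\in R$ and each $j$, the set $L\setminus N(y)$ can be matched onto an independent set of $\mathcal N_j$. \fin
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V=L\cup R$. The graph $\G$ has all arcs with tail in $R$, all arcs with head in $L$, and the edges of $B$ directed from $L$ to $R$. It has all loops and is strongly connected.

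Represent $\mathcal N_j$ by the columns of a matrix, and append zero columns for $L$. Let the columns of $C^{(j)}\in\mathbb Q^{m\times g_j}$ be a basis of the kernel of this matrix, so that $g_j\ge|L|\ge1$. Put
\[
A=\operatorname{diag}(I_{g_1},2I_{g_2},\dots,kI_{g_k}),\qquad C=[\,C^{(1)}\ \cdots\ C^{(k)}\,].
\]
This pair is observable, and $M_j^*$ is $\mathcal N_j$ with the elements of $L$ added as elements of rank zero.

In $\G+F$, the nonempty sets $T$ with $N^+(T)\neq V$ are the nonempty $T\subseteq L$ with $N(T)\ne R$, and for these $N^+(T)=L\cup N(T)$. So (a) and (b) are equivalent by \eqref{rado}. Rado's theorem gives the equivalence of (b) and (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{hard}]
We reduce from three-dimensional matching~\cite{Karp}. An instance consists of sets $E_1,E_2,E_3$ of size $\kappa\ge2$ and a set $\Theta\subseteq E_1\times E_2\times E_3$ of $t$ triples $\theta=(\theta_1,\theta_2,\theta_3)$. It asks whether some $\kappa$ triples cover all elements. We may assume that each element lies in a triple, so $t\ge\kappa$. The first matroid below forces one new edge for each triple, and the second checks that these edges select a solution.

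\emph{Construction.} Put $\beta=\kappa+2$, $\xi=t\beta+t-\kappa$ and $\alpha=\xi+\kappa+2$. The side $L$ is the disjoint union of $E_1$, a set $X$, and sets $P_\theta,Q_\theta$ for $\theta\in\Theta$. The side $R$ is the disjoint union of sets $Y'$, $Y''$ and $R_\theta=Y_\theta\cup\{u_\theta,v_\theta\}$ for $\theta\in\Theta$. The sizes are
\[
|X|=\xi,\quad |P_\theta|=\alpha,\quad |Q_\theta|=\beta,\quad |Y'|=t\alpha-(t-\kappa),\quad |Y''|=t\beta,\quad |Y_\theta|=\alpha+\beta-2 .
\]
The edges of $B$ are given by the following table.
\[
\begin{array}{l|l}
\text{left vertex}&\text{its neighbors}\\ \hline
a\in E_1&\bigcup_{\theta:\,\theta_1\ne a}Y_\theta\\
\text{in }X&Y''\cup\bigcup_\theta(Y_\theta\cup\{v_\theta\})\\
\text{in }P_\theta&Y'\cup Y_\theta\cup\{u_\theta\}\\
\text{in }Q_\theta&Y'\cup Y''\cup Y_\theta\cup\{v_\theta\}
\end{array}
\]
The matroid $\mathcal N_1$ is free on $\bigcup_\theta R_\theta$ and has rank zero on $Y'\cup Y''$. The matroid $\mathcal N_2$ is the direct sum of
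\begin{itemize}
\item the free matroid on $Y'\cup Y''$ and the rank-zero matroid on $\bigcup_\theta Y_\theta$;
\item the partition matroid on the $u_\theta$ in which independence means distinct second coordinates, which has rank $\kappa$;
\item the dual of the analogous partition matroid on the $v_\theta$ for third coordinates, which has rank $t-\kappa$.
\end{itemize}
Apply Lemma~\ref{encode}. We show that $\tau(\G)\le t$ if and only if the matching instance has a solution.

\emph{Necessity.} Let $F$ satisfy (b), with $|F|\le t$. The set
\[
T_\theta=\{\theta_1\}\cup\bigcup_{\eta\ne\theta}(P_\eta\cup Q_\eta)
\]
has no neighbor in $R_\theta$ in $B$. Its size $(t-1)(\alpha+\beta)+1$ exceeds the $\mathcal N_1$-rank of $R\setminus R_\theta$. So $F$ contains an edge $e_\theta$ from $T_\theta$ to $R_\theta$ for each $\theta$, and nothing else. Define the disjoint sets
\[
\Theta_u=\{\theta: e_\theta=\theta_1u_\theta\},\qquad \Theta_v=\{\theta: e_\theta\text{ ends at }v_\theta\}.
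\]

For $E\subseteq E_1$, the set $X\cup E$ has no neighbor in $Y'$ in $B+F$. The $\mathcal N_2$-rank of its neighborhood is
\[
t\beta+(t-\kappa)+\big|\{\theta_2:\theta\in\Theta_u,\ \theta_1\in E\}\big| .
\]
By (b), the last term is at least $|E|$. Taking singletons, and then $E=E_1$, shows that $\Theta_u$ covers $E_1$ and $E_2$. In particular $|\Theta_u|\ge\kappa$.

The set $E_1\cup\bigcup_\theta P_\theta$ has size $\kappa+t\alpha$ and has no neighbor in $Y''$. The $\mathcal N_2$-rank of its neighborhood is at most $|Y'|+\kappa$ plus the rank of $\{v_\theta:\theta\in\Theta_v\}$. By (b), the latter rank is at least $t-\kappa$. It follows that $|\Theta_u|=\kappa$, that $\Theta_v=\Theta\setminus\Theta_u$, and that $\Theta_v$ indexes a base of the dual partition matroid. Hence $\Theta_u$ also covers $E_3$, and it is a solution.

\emph{Sufficiency.} Let $\Theta_u$ be a solution. For $\theta\in\Theta_u$, add the edge $\theta_1u_\theta$. For $\theta\notin\Theta_u$, choose a triple $\eta(\theta)$ whose first coordinate is not $\theta_1$, choose a vertex $b_\theta\in P_{\eta(\theta)}$, and add the edge $b_\theta v_\theta$. Since $\alpha\ge t$, the vertices $b_\theta$ can be taken distinct.

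Every right vertex is adjacent to all of some $P_\theta$ or to all of some $X\cup Q_\theta$. To verify (c), it therefore suffices to fix $\theta$ and to match each of
\[
L'=L\setminus P_\theta,\qquad L''=L\setminus(X\cup Q_\theta)
\]
onto an independent set of each matroid.

For $\mathcal N_1$, match $P_\eta\cup Q_\eta$ onto $R_\eta$ for every $\eta\neq\theta$, using edges of $B$. If $\theta\in\Theta_u$, match $\theta_1$ to $u_\theta$. Otherwise, arrange that $b_\theta$ is matched into $Y_{\eta(\theta)}$, then move $b_\theta$ to $v_\theta$ and give its former partner to $\theta_1$. There remain $\beta+\xi+\kappa-1$ vertices of $L'$, or $\alpha+\kappa-1$ vertices of $L''$. Both numbers are at most $|Y_\theta|$, and these vertices are adjacent to all of $Y_\theta$. So both matchings can be completed.

For $\mathcal N_2$, match $E_1$ onto $\{u_\eta:\eta\in\Theta_u\}$ by the new edges. In the case of $L'$, match $X$ onto $Y''\cup\{v_\eta:\eta\notin\Theta_u\}$. The other $(t-1)\alpha+t\beta$ vertices fit into $Y'$, because $\xi\le\alpha$. In the case of $L''$, match $b_\eta$ to $v_\eta$ for all $\eta\notin\Theta_u$, the other vertices of $\bigcup_\eta P_\eta$ onto $Y'$, and $\bigcup_{\eta\ne\theta}Q_\eta$ into $Y''$. In both cases the image is independent, since $\Theta_u$ covers $E_2$ and $E_3$ exactly once.
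\end{proof}

\subsection{Solution to Problem~3}

The remaining parts of Lemma~\ref{cover} allow us to handle costs.

\begin{theorem}\label{cost}
If $\G$ is strongly connected, Problem~3 can be approximated in polynomial time within the factor $q$. In particular, it is then solved exactly when $q=1$. For arbitrary $\G$, it can be approximated within the factor $q+1$. \fin
\end{theorem}

\begin{proof}
Let $p$ be one of $p^\circ_\lambda$, $p'_\lambda$ and $p''_\lambda$. Since $p\le p_\lambda$, an optimal solution of Problem~3 covers $p$, by Theorem~\ref{cut} and Lemma~\ref{cover}(i). By Lemma~\ref{cover}(ii) and Theorem~\ref{Frank}, the covers of $p$ in $[0,1]^D$, where $D$ is the set of missing links, form a polytope with integer vertices. By Lemma~\ref{cover}(iii) and~\cite{GLS}, a cheapest vertex can be found in polynomial time. Its cost is at most the optimum of Problem~3.

If $\G$ is strongly connected, all its separations have positive width, so $p_\lambda=p^\circ_\lambda$. The union of cheapest covers of the $q$ functions $p^\circ_\lambda$, $\lambda\in\Lambda$, is then a solution.

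In general, fix $\mu\in\Lambda$. Take the union of cheapest covers of $p'_\mu$, of $p''_\mu$, and of $p^\circ_\lambda$ for $\lambda\in\Lambda\setminus\{\mu\}$. It covers $p_\mu$. It also covers $p_\lambda$ for the other $\lambda\in\Lambda$, because $p_\lambda\le\max\{p^\circ_\lambda,p_\mu\}$. So it is a solution, and it is a union of $q+1$ covers.
\end{proof}

The splitting of $p_\mu$ at a root adapts the two-arborescence method of Frederickson and J\'aJ\'a~\cite{FrJa}. Strong connectivity cannot be dropped from the exact statement unless $\mathrm P=\mathrm{NP}$. Indeed, for $n=1$ feasibility is just strong connectivity, and the weighted augmentation problem is then NP-hard~\cite{ET}. Next we show that the factor $q$ is also best possible.

\begin{theorem}\label{costhard}
For every fixed $k\ge2$ and $\varepsilon>0$, it is NP-hard to approximate Problem~3 within $k-\varepsilon$. This holds even if $\G$ is strongly connected and $A$ is diagonal with $k$ distinct eigenvalues, so that $q\le k$. \fin
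\end{theorem}

\begin{proof}
By \cite[Theorem~1.1]{KWWY}, the following problem is NP-hard to approximate within $k-\varepsilon$. We are given digraphs $D_1,\dots,D_k$ on a common vertex set $X$, nonnegative weights on the union $Z$ of their arc sets, and vertices $a_j\ne b_j$. We seek a lightest subset of $Z$ that contains, for each $j$, a path of $D_j$ from $a_j$ to $b_j$. We may assume that a solution exists and that no arc of $D_j$ enters $a_j$.

Let $L=X\sqcup Z$. Let $R$ consist of an isolated vertex $y_0$, vertices $y_z$ for $z\in Z$, and vertices $y_{l,j}$ for $l\in L$ and $1\le j\le k$. For each $j$, the graph $B$ joins
\begin{itemize}
\item $l$ to $y_{l,j}$, for every $l\ne a_j$;
\item the tail of $z$ to $y_{z,j}$, for every arc $z$ of $D_j$;
\item $b_j$ to $y_{a_j,j}$.
\end{itemize}
To define $\mathcal N_j$, give $y_{l,j}$ the color $l$, and for each arc $z$ of $D_j$ give $y_z$ the head of $z$ as its color. A set is independent if all its members have colors and these colors are distinct.

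Apply Lemma~\ref{encode}. The link from $z$ to $y_z$ costs the weight of $z$. Every other missing link costs more than $k$ times the total weight, so it does not occur in a $k$-approximate solution.

Suppose that we buy the links of a set $Z_0\subseteq Z$. Since $y_0$ remains isolated, condition (c) asks, for each $j$, for a permutation of $L$ that sends every vertex to the color of one of its neighbors. Every vertex except $a_j$ may be fixed. The other permitted moves lead from the tail of an arc $z$ of $D_j$ to $z$, from such an arc $z\in Z_0$ to its head, and from $b_j$ to $a_j$. The permutation thus exists exactly when these moves contain a cycle through $a_j$, that is, when $Z_0$ contains a path of $D_j$ from $a_j$ to $b_j$. The reduction therefore preserves solutions and their costs.
\end{proof}

\section{ILLUSTRATIVE EXAMPLES}\label{example}

The first example shows that structural conditions do not suffice for a fixed plant. Let $A=C=I_3$, and let $\G$ be the cycle $1\to2\to3\to1$ with all loops, in the standard setting. The pattern of $\tilde A$ has a zero-free diagonal, and every state has a path to every sensor. Hence each pair $(\tilde A,\tilde C_i)$ is structurally observable, and the conditions of \cite[Theorem~3]{APJP16} and \cite[Theorem~4]{APJP17} are met.

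However, every routing has $|S(\rho)|=2$ and $i\in S(\rho)$, so $\Delta_i(s)=s-1$. By Theorem~\ref{poly}, each sensor misses a mode for every $W$, and exactly one mode for almost every $W$. The separations $(\{2\},\{1\})$, $(\{3\},\{2\})$ and $(\{1\},\{3\})$ are independent, and each has $d-\sigma=1$. So all three missing links are needed.

The second example shows what is gained by treating all sensors at once. Let $A$ be the $2\times2$ zero matrix. Sensors $a$ and $b$ measure $x_1$ and $x_2$, and sensors $v_1,\dots,v_{m-2}$ measure nothing. Besides the loops, $\G$ has links in both directions between $a$ and every other sensor, and the links $v_{k+1}\to v_k$. The set $H_k=\{v_k,\dots,v_{m-2}\}$ has $d(H_k)=2$, and its only outside in-neighbor is $a$. It thus defines a violated separation, which survives the addition of any links whose heads lie outside $H_k$.

Consider a method that visits $v_1,v_2,\dots$ in turn and repairs each sensor by links into that sensor, as \cite[Algorithm~1]{APJP16} does. By Theorem~\ref{cut}, it adds at least $m-2$ links. Yet the single link $b\to v_{m-2}$ gives every nonempty subset of $H_1$ two outside in-neighbors, and $d(H)=1$ for all other nonempty $H$. Hence $\tau(\G)=1$, and the algorithm of Theorem~\ref{minmax} returns one link.

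\section{CONCLUSIONS AND FURTHER RESEARCH}\label{concl}

For the scalar-message scheme with any plant and any graph, the modes that a sensor misses under generic weights are given by a greatest common divisor over routings. In the standard setting, feasibility is a single cut condition. When $q=1$, the number of missing links satisfies a min--max formula and is computable in polynomial time, while for $q=2$ it is NP-hard to compute. With costs and a strongly connected initial graph, the approximation threshold for fixed $q$ is $q$, unless $\mathrm P=\mathrm{NP}$.

Three questions remain open. For Problem~2 with $q\ge2$, we do not know whether the ratio $q$ can be improved. For Problem~3 on general graphs, there is a gap between $q$ and $q+1$. Finally, Corollary~\ref{general} covers memoryless sensors, but our design results use the loop at every vertex, and the corresponding design problems without loops are not settled here.

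\end{document}
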